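# A short proof of the limit theorems for the structured elastic net

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slawski, zu Castell and Tutz [*Ann. Appl. Statist.* **4** (2010) 1056–1080] found the limit distribution of the structured elastic net and an irrepresentable condition that is necessary for its selection consistency. We derive both from one algebraic identity. It shows that, with probability tending to one, the rescaled estimation error is *equal* to a fixed continuous function of a matrix and two vectors. No convergence theory for minimizers of random functions is needed, and in linear regression no preliminary proof of consistency either. The same identity yields their theorems on generalized linear models and on the adaptive estimator.

## 1. Introduction

Let $\mathbf y_n=\mathbf X_n\beta^*+\varepsilon_n$ be a linear model with $n$ observations and a fixed number $p$ of features. Given a symmetric positive semidefinite matrix $\Lambda$ and numbers $\lambda_1^n,\lambda_2^n\ge0$, consider

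$$
\hat\beta_n=\operatorname*{argmin}_{\beta}\ \|\mathbf y_n-\mathbf X_n\beta\|^2+\lambda_1^n\sum_{j=1}^p\omega_j|\beta_j|+\lambda_2^n\beta^\top\Lambda\beta. \tag{1}
$$

For $\omega_j\equiv1$, this is the structured elastic net of Slawski, zu Castell and Tutz (2010), henceforth SCT. Data-dependent weights give its adaptive version. The central results of SCT are a $\sqrt n$-limit law (their Theorem 1) and an irrepresentable condition (Theorem 3). Their Theorems 2 and 4 treat generalized linear models and adaptive weights. We prove all four and keep their numbering.

SCT follow Knight and Fu (2000) and Zou (2006). In that approach, one shows that the rescaled criterion converges as a random function, and then invokes a theorem that transfers convergence to the minimizers [Geyer (1996); see also Hjort and Pollard (1993)]. The concise recent treatment of Hejný et al. (2024) takes the same route, with the transfer supplied by the argmax theorem of van der Vaart and Wellner (1996). Quaini and Trojani (2022) work with proximal operators and limits of penalty subgradients. Selection is usually studied separately, through the optimality conditions of the random problem [Zhao and Yu (2006), Zou (2006), Li and Li (2010), Vaiter, Peyré and Fadili (2014)].

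Our proof takes no limits of functions. We replace $|\beta_j|$ by $\operatorname{sign}(\beta_j^*)\beta_j$ wherever $\beta_j^*\neq0$. This can only lower the criterion, and it changes nothing near $\beta^*$. The modified problem already has the form of the limit problem at every sample size, so only its finitely many coefficients have to converge.

The closest earlier ideas are the following. The linearized criterion occurs as a *limit* in Knight and Fu (2000) and, for stronger penalties, in Zou (2006) and Bach (2008). Hejný et al. (2024) use the local structure of polyhedral penalties to study sign patterns once the limit law is known. Fixing the signs, solving the simpler problem and checking the solution afterwards is the method of Fuchs (2004), Zhao and Yu (2006) and Wainwright (2009). Those authors also set the inactive coefficients to zero, so their check requires an irrepresentable condition. We leave these coefficients free, which makes the check automatic.

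Section 2 introduces the linearized criterion, Section 3 states the four theorems, and Section 4 discusses the simplification. Complete proofs are in the supplement that ends this note.

## 2. The linearized criterion

### 2.1. Definition

Put $A=\{j:\beta_j^*\ne0\}$ and $s_j=\operatorname{sign}(\beta_j^*)$. Subscripts $A$ and $A^c$ select subvectors and blocks of matrices, and $\|\cdot\|$ is the Euclidean or operator norm. For a symmetric positive definite matrix $H$, $g\in\mathbb R^p$ and $t\in[0,\infty)^p$, let

$$
F(u;H,g,t)=u^\top Hu-2g^\top u+\sum_{j\in A}t_js_ju_j+\sum_{j\notin A}t_j|u_j|. \tag{2}
$$

This function of $u$ is continuous, strictly convex and coercive. It therefore has a unique minimizer $T(H,g,t)$.

Adaptive weights may be infinite, so we also allow $t_j=\infty$ for $j\notin A$. With the convention $\infty\cdot0=0$, this imposes the constraint $u_j=0$.

### 2.2. Properties

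**Proposition 1.** *The map $T$ is continuous on the set where $t$ is finite. Moreover, $u=T(H,g,t)$ and $d=2(g-Hu)$ always satisfy*

$$
\|u\|\le\frac{2\|g\|+\|t_A\|}{\lambda_{\min}(H)}, \tag{3}
$$

$$
d_j=t_js_j\quad(j\in A),\qquad |d_j|\le t_j,\ \text{with equality if }u_j\ne0\quad(j\notin A). \tag{4}
$$

The continuity is an elementary case of the maximum theorem [Berge (1963)], and we prove it directly.

Set $C_n=\mathbf X_n^\top\mathbf X_n/n$ and $w_n=\mathbf X_n^\top\varepsilon_n/\sqrt n$. Up to the constant $\|\varepsilon_n\|^2$, the criterion in (1) is

$$
Q_n(\beta)=n(\beta-\beta^*)^\top C_n(\beta-\beta^*)-2\sqrt n\,w_n^\top(\beta-\beta^*)+\lambda_1^n\sum_{j=1}^p\omega_j|\beta_j|+\lambda_2^n\beta^\top\Lambda\beta. \tag{5}
$$

For a scale $a_n>0$, define

$$
H_n=C_n+\frac{\lambda_2^n}{n}\Lambda,\qquad g_n=\frac{\sqrt n\,w_n-\lambda_2^n\Lambda\beta^*}{a_n},\qquad t_{n,j}=\frac{\lambda_1^n\omega_j}{a_n}. \tag{6}
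$$

Let $T_n=T(H_n,g_n,t_n)$ when this is defined, and $T_n=0$ otherwise. The next statement holds for any random symmetric matrices $C_n$, vectors $w_n$ and nonnegative weights in (5), however they depend on each other.

**Proposition 2.** *Suppose that $a_n/n\to0$, that $H_n$ converges in probability to a positive definite matrix, and that $g_n$ and $t_{n,A}$ are $O_P(1)$. Then $T_n=O_P(1)$ and, with probability tending to one, $Q_n$ has the unique minimizer*

$$
\beta^*+\frac{a_n}{n}\,T_n .
$$

## 3. Consistency

For linear regression, we assume only

**(L)** $C_n\xrightarrow{P}C$ with $C$ positive definite, and $w_n\xrightarrow{D}w\sim N(0,\sigma^2C)$.

SCT work in the setting of Knight and Fu (2000) and list their regularity conditions in an online supplement, which we have not consulted. We therefore state our hypotheses in full. In that setting, the errors are i.i.d. with mean zero and variance $\sigma^2$, and the design is deterministic, with $C_n\to C$ positive definite and rows satisfying $\max_i\|x_i\|^2/n\to0$. Then (L) holds by the Lindeberg–Feller theorem.

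Given the first half of (L), the second half cannot be weakened. Since $\sqrt n(\hat\beta_n^{\rm ols}-\beta^*)=C_n^{-1}w_n$, it is equivalent to the unpenalized case of Theorem 1.

In Theorems 1–3, $\omega_j\equiv1$.

**Theorem 1.** *Assume (L), $\lambda_1^n/\sqrt n\to\lambda_1^0\ge0$ and $\lambda_2^n/\sqrt n\to\lambda_2^0\ge0$. Then $\sqrt n(\hat\beta_n-\beta^*)\xrightarrow{D}\operatorname{argmin}V$, where*

$$
V(u)=-2u^\top w+u^\top Cu+\lambda_1^0\Big(\sum_{j\in A}s_ju_j+\sum_{j\notin A}|u_j|\Big)+2\lambda_2^0u^\top\Lambda\beta^* .
$$

Next, let $(x_i,y_i)$ be i.i.d. copies of $(X,Y)$ from a canonical generalized linear model with cumulant function $b$ and dispersion $\phi$. Thus $\mathrm E[Y|X]=b'(X^\top\beta^*)$ and $\operatorname{var}[Y|X]=\phi\,b''(X^\top\beta^*)$. The estimator is a measurable minimizer of

$$
G_n(\beta)=2n\ell_n(\beta)+\lambda_1^n\|\beta\|_1+\lambda_2^n\beta^\top\Lambda\beta,\qquad \ell_n(\beta)=\frac1{n\phi}\sum_{i=1}^n\{b(x_i^\top\beta)-y_ix_i^\top\beta\}. \tag{7}
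$$

We assume

**(G)** The matrix $\mathcal I=\phi^{-1}\mathrm E[b''(X^\top\beta^*)XX^\top]$ is finite and positive definite. For some ball $B$ centered at $\beta^*$, $\mathrm E\sup_{\beta\in B}b''(X^\top\beta)\|X\|^2<\infty$.

The customary condition [Zou (2006)] asks that $|b'''(x^\top\beta)|\le M(x)$ near $\beta^*$, with $\mathrm E[M(X)|X_jX_kX_l|]<\infty$ for all $j,k,l$. Together with the finiteness of $\mathcal I$, it implies the second part of (G) by the mean value theorem.

**Theorem 2.** *Assume (G), and let $\lambda_1^n,\lambda_2^n$ be as in Theorem 1. Then (7) has a minimizer $\hat\beta_n$ with probability tending to one, and the conclusion of Theorem 1 holds with $C=\mathcal I$ and $w\sim N(0,\mathcal I)$.*

We return to the linear model. Selection consistency means that the support of $\hat\beta_n$ equals $A$ with probability tending to one.

**Theorem 3.** *Assume (L), $\lambda_1^n/n\to0$, $\lambda_1^n/\sqrt n\to\infty$ and $\lambda_2^n/\lambda_1^n\to R\in[0,\infty)$. If $\hat\beta_n$ is selection consistent, or merely if $\limsup_n\mathrm P(\hat\beta_{n,A^c}=0)>0$, then, componentwise,*

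$$
\big|-C_{A^cA}C_A^{-1}(s_A+2R\Lambda_A\beta_A^*)+2R\Lambda_{A^cA}\beta_A^*\big|\le\mathbf 1. \tag{8}
$$

SCT assert (8) for some sign vector. Here that vector is identified as $\operatorname{sign}(\beta_A^*)$.

**Theorem 4.** *Assume (L). Let $\omega_j=|\hat\beta_j^{\rm init}|^{-\gamma}$ with $\gamma>0$, where $r_n(\hat\beta^{\rm init}-\beta^*)=O_P(1)$ and $r_n\to\infty$. Suppose that*

$$
r_n^\gamma\lambda_1^n/\sqrt n\to\infty,\qquad\lambda_1^n/\sqrt n\to0,\qquad\lambda_2^n/\sqrt n\to\lambda_2^0\ge0 .
$$

*Then $\mathrm P(\hat\beta_{n,A^c}=0)\to1$ and*

$$
\sqrt n(\hat\beta_{n,A}-\beta_A^*)\xrightarrow{D}N\big(-\lambda_2^0C_A^{-1}\Lambda_A\beta_A^*,\ \sigma^2C_A^{-1}\big).
$$

The covariance printed in SCT is $C_A^{-1}$, which corresponds to $\sigma^2=1$. The factor $\sigma^2$ is needed in general, as it is for ordinary least squares.

## 4. Discussion

In the usual derivation of Theorem 1, the work lies in the cited transfer theorem. It upgrades finite-dimensional convergence of convex processes to a functional mode of convergence and then controls their minimizers. Here that work is replaced by the inequality $|\beta_j|\ge s_j\beta_j$ and the continuity of $T$, both proved in full. Beyond (L), the proof uses only Slutsky's lemma and the continuous mapping theorem in Euclidean space.

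Theorem 3 is the same argument at another scale. Its last step is the familiar block elimination of Zou (2006) and Zhao and Yu (2006), but applied to a single deterministic problem, so there are no random signs or subgradients to track. In Theorem 4, the bound (3) does not involve the inactive weights. This gives the exact zeros first and normality afterwards, and avoids the infinite-valued limit criterion of Zou (2006). Only Theorem 2 needs an additional step, the classical reduction of a smooth loss to a quadratic one.

## Supplement: proofs

**Proof of Proposition 1.** We have

$$
0=F(0)\ge F(u)\ge\lambda_{\min}(H)\|u\|^2-(2\|g\|+\|t_A\|)\|u\|,
$$

which gives (3). The gradient of $u^\top Hu-2g^\top u$ is $-d$. Hence (4) follows because the one-sided derivatives of $F$ at its minimizer are nonnegative in both directions along each coordinate axis.

Now let $\theta_k\to\theta=(H,g,t)$, with all entries finite. By (3), the sequence $T(\theta_k)$ is bounded. Since $F$ is jointly continuous and $F(T(\theta_k);\theta_k)\le F(v;\theta_k)$ for every $v$, each limit point minimizes $F(\cdot\,;\theta)$. It therefore equals $T(\theta)$. ∎

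**Proof of Proposition 2.** With probability tending to one, $H_n$ is positive definite and $t_{n,A}$ is finite. We work on this event. Substitute $\beta=\beta^*+(a_n/n)u$ in (5), and for $j\in A$ write

$$
|\beta_j|-|\beta_j^*|=s_j(\beta_j-\beta_j^*)+(|\beta_j|-s_j\beta_j).
$$

This gives the identity

$$
\frac{n}{a_n^2}\{Q_n(\beta)-Q_n(\beta^*)\}=F(u;H_n,g_n,t_n)+\frac n{a_n}\sum_{j\in A}t_{n,j}\,(|\beta_j|-s_j\beta_j). \tag{9}
$$

The last sum is nonnegative, and it vanishes whenever $(a_n/n)\|u\|\le\min_{j\in A}|\beta_j^*|$. By (3), $T_n=O_P(1)$. As $a_n/n\to0$, the sum vanishes at $u=T_n$ with probability tending to one. In that case $T_n$ minimizes both terms on the right of (9), and it is the only minimizer of the first. ∎

**Proof of Theorem 1.** Take $a_n=\sqrt n$. By (L) and Slutsky's lemma,

$$
(H_n,g_n,t_n)\xrightarrow{D}\theta=(C,\ w-\lambda_2^0\Lambda\beta^*,\ \lambda_1^0\mathbf 1),
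$$

and $F(\cdot\,;\theta)=V$. By Proposition 2, $\sqrt n(\hat\beta_n-\beta^*)=T_n$ with probability tending to one. Since $T$ is continuous, $T_n\xrightarrow{D}T(\theta)=\operatorname{argmin}V$. ∎

**Proof of Theorem 2.** We show that $\hat\beta_n$ minimizes a criterion of the form (5). Put $w_n=-\sqrt n\,\nabla\ell_n(\beta^*)$. The central limit theorem gives $w_n\xrightarrow{D}N(0,\mathcal I)$. For small fixed $\delta>0$, the law of large numbers gives

$$
\sup_{\|\beta-\beta^*\|\le\delta}\|\nabla^2\ell_n(\beta)-\mathcal I\|\le\rho(\delta)+o_P(1), \tag{10}
$$

where

$$
\rho(\delta)=\phi^{-1}\,\mathrm E\sup_{\|\beta-\beta^*\|\le\delta}|b''(X^\top\beta)-b''(X^\top\beta^*)|\,\|X\|^2 .
$$

By (G) and dominated convergence, $\rho(\delta)\to0$ as $\delta\to0$.

Consistency follows by the usual comparison on a sphere [cf. Fan and Li (2001)]. Fix a small $\delta$ with $\rho(\delta)<\lambda_{\min}(\mathcal I)$. The penalty is nonnegative and is $o(n)$ at $\beta^*$. Hence Taylor's formula and (10) give

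$$
\inf_{\|\beta-\beta^*\|=\delta}\frac{G_n(\beta)-G_n(\beta^*)}{n}\ge\{\lambda_{\min}(\mathcal I)-\rho(\delta)\}\delta^2-o_P(1).
$$

When the left side is positive, the convex function $G_n$ attains its minimum, and does so only inside the sphere. As $\delta$ can be arbitrarily small, $\hat\beta_n\xrightarrow{P}\beta^*$. By (10) again,

$$
C_n:=\int_0^1\nabla^2\ell_n\big(\beta^*+\tau(\hat\beta_n-\beta^*)\big)\,d\tau\xrightarrow{P}\mathcal I .
$$

Form $Q_n$ with this $C_n$ and $w_n$. Since

$$
2n\nabla\ell_n(\hat\beta_n)=2nC_n(\hat\beta_n-\beta^*)-2\sqrt n\,w_n ,
$$

the loss terms of $G_n$ and $Q_n$ have the same gradient at $\hat\beta_n$. Both losses are convex, and the penalties coincide.

For convex $f$ and $h$ with $f$ differentiable at $x$, the point $x$ minimizes $f+h$ if and only if $\nabla f(x)^\top(z-x)+h(z)-h(x)\ge0$ for all $z$. This condition involves $f$ only through $\nabla f(x)$. Thus $\hat\beta_n$ also minimizes $Q_n$, and the proof of Theorem 1 applies unchanged. ∎

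**Proof of Theorem 3.** Take $a_n=\lambda_1^n$. Then $(H_n,g_n,t_n)\xrightarrow{P}(C,-R\Lambda\beta^*,\mathbf 1)$. By Proposition 2 and the continuity of $T$,

$$
\frac n{\lambda_1^n}(\hat\beta_n-\beta^*)\xrightarrow{P}u:=T(C,-R\Lambda\beta^*,\mathbf 1).
$$

The vector $u$ is deterministic. If $u_{A^c}\neq0$, then $\mathrm P(\hat\beta_{n,A^c}=0)\to0$, contrary to the hypothesis. So $u_{A^c}=0$, and (4) reads

$$
2C_Au_A=-(s_A+2R\Lambda_A\beta_A^*),\qquad|2C_{A^cA}u_A+2R\Lambda_{A^cA}\beta_A^*|\le\mathbf 1 .
$$

Eliminating $u_A$ gives (8). ∎

**Proof of Theorem 4.** Take $a_n=\sqrt n$, so that $H_n\xrightarrow{P}C$ and $g_n\xrightarrow{D}w-\lambda_2^0\Lambda\beta^*$. For $j\in A$, $\omega_j\xrightarrow{P}|\beta_j^*|^{-\gamma}$, and hence $t_{n,j}\xrightarrow{P}0$. For $j\notin A$,

$$
t_{n,j}=\frac{r_n^\gamma\lambda_1^n/\sqrt n}{|r_n\hat\beta_j^{\rm init}|^\gamma}\xrightarrow{P}\infty .
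$$

By Proposition 2, $T_n=O_P(1)$, and $\sqrt n(\hat\beta_n-\beta^*)=T_n$ with probability tending to one. In particular, $2(g_n-H_nT_n)=O_P(1)$. The second part of (4) therefore forces $T_{n,A^c}=0$ with probability tending to one. The first part of (4) then yields

$$
T_{n,A}=H_{n,A}^{-1}\,g_{n,A}+o_P(1)\xrightarrow{D}C_A^{-1}(w_A-\lambda_2^0\Lambda_A\beta_A^*),
$$

and this limit has the stated normal distribution. ∎
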